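\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\conv}{\rho^{\operatorname{Conv}}}
\newcommand{\thetas}{\theta^\star}
\newcommand{\N}{\mathcal{N}}
\newcommand{\risk}{\mathcal{E}_\alpha}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dt}{\widetilde{\partial}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\lVert #1\rVert_{\mathrm F}}

\newtheorem{assum}{A\hspace{-4pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
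\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Dimension-Free Rate of Gaussian Approximation in Total Variation for Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the law of the whole last iterate of stochastic gradient descent with a constant stepsize $\alpha$ for linear regression with design matrix $\Phi$. For concentrated designs and possibly misspecified responses with a smooth noise component, we prove that the relative Fisher information of the stationary law with respect to a Gaussian law is at most $C\alpha\Tr\Phi$. The constant depends neither on the dimension $d$ nor on the spectrum of $\Phi$. After a burn-in, the last iterate is therefore Gaussian up to $C\sqrt{\alpha\Tr\Phi}$ in total variation. This rate is attained for every $\Phi$, already on convex sets. The Gaussian law is not the classical one: half of the excess risk, times the identity, is added to the solution of the Lyapunov equation. Without this correction the sharp rate is $\sqrt{\alpha\Tr\Phi}+\sqrt d\,\alpha\Tr\Phi$.
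\end{abstract}

\section{Introduction}
\label{sec:intro}
A confidence region built from stochastic gradient descent (SGD) requires a normal approximation that is accurate at the stepsize and dimension actually used. For least squares, SGD is stable for stepsizes up to the order of $1/\Tr\Phi$, where $\Phi$ is the design matrix. The available bounds for the law of the full iterate need stepsizes that are smaller by powers of the dimension and of the condition number. We close this gap for a broad class of designs.

Let $(X,Y)\in\rset^d\times\rset$ be a random pair, let $\thetas$ minimize $\PE[(Y-X^\top\theta)^2]$, and put
\[
\Phi=\PE[XX^\top],\qquad \varepsilon=Y-X^\top\thetas,\qquad \Sigma_\varepsilon=\PE[\varepsilon^2XX^\top].
\]
The normal equations state that $\PE[\varepsilon X]=0$. Given independent copies $(X_k,Y_k)$ of $(X,Y)$ and a point $\theta_0\in\rset^d$, the algorithm is
\begin{equation}
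\label{eq:sgd}
\theta_k=\theta_{k-1}+\alpha X_k(Y_k-X_k^\top\theta_{k-1}).
\end{equation}
For fixed $d$, large $n$ and small $\alpha$, the vector $(\theta_n-\thetas)/\sqrt\alpha$ is close in law to $\N(0,\Sigma)$, where
\begin{equation}
\label{eq:lyap}
\Phi\Sigma+\Sigma\Phi=\Sigma_\varepsilon .
\end{equation}
Sheshukova, Durmus, Khusainov and Samsonov \cite{source} studied how the error depends on $d$ and $\Phi$. They bounded it in the convex distance by an explicit multiple of $\sqrt\alpha$. The multiple grows as $\lambda_{\min}(\Phi)$ decreases. For $\Phi=\Sigma_\varepsilon=\Id$ and $|X|\asymp\sqrt d$ it is of order $d^{5/2}$, so the bound is informative for $\alpha\ll d^{-5}$.

Let $\pi_\alpha$ be the stationary law of $(\theta_k-\thetas)/\sqrt\alpha$. Define the stationary excess risk and a corrected covariance by
\begin{equation}
\label{eq:psi}
\risk=\lim_{n\to\infty}\PE[(\theta_n-\thetas)^\top\Phi(\theta_n-\thetas)],\qquad
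\Psi_\alpha=\Sigma+\tfrac12\risk\,\Id .
\end{equation}
Under the assumptions of Section~\ref{sec:main} we prove that
\begin{equation}
\label{eq:headline}
\tv\bigl(\pi_\alpha,\N(0,\Psi_\alpha)\bigr)\le C\sqrt{\alpha\Tr\Phi},
\end{equation}
with $C$ independent of $\alpha$, $d$ and $\Phi$. This follows from a bound on the relative Fisher information (Theorem~\ref{th:main}), which holds for $\alpha\Tr\Phi\le2-\delta$ as long as $\alpha\norm{\Phi}$ is small. Theorem~\ref{th:lower} shows that for every $\Phi$ there are models in which no centered Gaussian law does better than \eqref{eq:headline}, even on convex sets. It also gives the sharp rate for $\N(0,\Sigma)$. For $\Phi=\Id$ there are thus two thresholds. The iterate is approximately Gaussian for $\alpha\ll d^{-1}$, but it is close to its classical limit only for $\alpha\ll d^{-3/2}$.

\textbf{Notations.} We write $|\cdot|$, $\norm{\cdot}$ and $\frob{\cdot}$ for the Euclidean (or Hilbert), operator and Frobenius norms, and $\preceq$ for the semidefinite order. For a random vector or operator $\xi$, $\norm{\xi}_p$ is the $L^p$ norm of $|\xi|$ or $\norm\xi$, and $\norm{\xi}_{p|W}$ is its conditional version given $W$. The distances $\tv$ and $\conv$ are the largest differences of probabilities over Borel sets and over convex Borel sets. The class $C^1_b$ consists of bounded functions with a bounded continuous gradient. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on the parameters $\kappa$ and $\delta$ introduced below.

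\section{Literature review}
\label{sec:review}
The proof in \cite{source} replaces $X_kX_k^\top$ by $\Phi$ and treats the difference as a remainder, using an inequality of Shao and Zhang \cite{shao}. For more general recursions, the Wasserstein distance to the Gaussian limit is of order $\sqrt\alpha$, up to logarithms in some cases, and this order is sharp in fixed dimension \cite{wang,haque,seo}. Li and Wu \cite{liwu} work in total variation. For fixed $d$, dependent designs and independent Gaussian errors, they identify the first-order error and a covariance correction that removes it. Their argument uses that the iterate is exactly Gaussian given the design, and their constants depend on the dimension and the design law.

In growing dimension, Agrawalla, Balasubramanian and Ghosal \cite{abg} prove Berry--Esseen bounds for a single linear functional of the iterate when $n\gtrsim d^{1+\epsilon}$. Collins-Woodfin and Paquette \cite{cwp} compare quadratic statistics of SGD, for $\alpha\asymp1/d$, with those of a diffusion whose noise is proportional to the risk. This dependence on the risk is known in adaptive filtering as misadjustment, and it suggests the form of \eqref{eq:psi}. These results do not describe the joint law of all coordinates.

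Sums of $n$ independent isotropic vectors give a benchmark. Under coordinate moment bounds alone the sharp rate on convex sets is $d/\sqrt n$, while for independent coordinates it is $\sqrt{d/n}$ \cite{zhilova}. Entropy and Fisher information bounds are known under a Poincar\'e inequality; see \cite{abbn,jb,cfp,dwx}. Such theorems could at best treat the linear part of \eqref{eq:sgd}. This part is not enough here, because the multiplicative noise produces the correction in \eqref{eq:psi}, which cannot be dropped once $\sqrt d\,\alpha\Tr\Phi\gtrsim1$.

We use several known ideas. The identity \eqref{eq:energy} is the energy relation of the least-mean-squares filter \cite{hsk}, and is also central in \cite{liwu}. Writing the score of a sum as a conditional expectation is standard; see \cite{jb}. Stein kernels obtained from the Gaussian covariance identity go back to \cite{chatterjee,np}, and resolvent correctors to \cite{kv}. A convex test function that adds up third moments over many directions appears in the lower bounds of \cite{zhilova}. The new step is to differentiate in directions that leave the residual $Y_k-X_k^\top\theta_{k-1}$ unchanged. This turns the one-step errors, including those due to multiplicative noise, into pairings with orthogonal martingale increments, which can be summed without a spectral gap.

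\section{Accuracy of normal approximation in total variation}
\label{sec:main}
Fix $\kappa\ge1$ and $\delta\in(0,1]$. Below, $G$ is a standard Gaussian vector of any dimension, or an isonormal process on a separable Hilbert space. We write $D$ for the derivative with respect to $G$ and $\mathbb D^{1,p}$ for the Gaussian Sobolev space. In finite dimension $DZ$ is the Jacobian matrix of the map $G\mapsto Z$.

\begin{assum}
\label{a:iid}
The observations are i.i.d., $\PE[X]=0$, and $a:=\lambda_{\min}(\Phi)>0$.
\end{assum}

\begin{assum}
\label{a:design}
Let $Z=\Phi^{-1/2}X$. We have $\varepsilon=b+\nu$, where $Z$ and $b$ are functions of $G$ of class $\mathbb D^{1,16}$ and $\nu$ is independent of $G$. Moreover, $\max\{\norm{DZ}_{16},\norm{b}_{16},\norm{Db}_{16}\}\le\kappa$.
\end{assum}

\begin{assum}
\label{a:noise}
The variable $\nu$ is centered and has a positive $C^2$ density $p$. With $\zeta=-(\log p)'(\nu)$ and $\zeta'=-(\log p)''(\nu)$, we have $\max\{\norm{\nu}_{16},\norm{\zeta}_{16},\norm{\zeta'}_{16}\}\le\kappa$.
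\end{assum}

\begin{assum}
\label{a:step}
We have $\alpha\Tr\Phi\le2-\delta$ and $\alpha\norm\Phi\le c_0$, where $c_0=c_0(\kappa,\delta)\in(0,1)$ is small enough.
\end{assum}

\begin{remark}
Assumption A\ref{a:design} bounds the operator norm of $DZ$ and does not restrict $\Phi$. It holds with $\kappa$ independent of $d$ if $Z$ is an image of a Gaussian vector under a map with bounded Lipschitz constant. Examples are Gaussian designs, the uniform law on a cube, and strongly log-concave laws \cite{caffarelli}. By \cite[Theorem~1.4]{ms}, every compactly supported isotropic log-concave law in dimension $d\ge2$ has a representation with $\norm{DZ}_{16}\le C(\log d)^6$, where $C$ is absolute. The term $b$ allows for a nonlinear regression function and for heteroscedastic noise, as in $Y=h(Z)+\sigma(Z)G_0+\nu$ with Lipschitz $h,\sigma$ and an additional Gaussian coordinate $G_0$.

These assumptions are not comparable with those of \cite{source}. We allow unbounded features, but we exclude discrete designs and need a smooth noise component and more moments.
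\end{remark}

Integration by parts gives $\PE[\zeta]=0$ and $\PE[\nu\zeta]=1$. In particular, $\Var\nu\ge\kappa^{-2}$.

\subsection{The Gaussian covariance identity}
Let $(O_u)_{u\ge0}$ be the Ornstein--Uhlenbeck semigroup. For a square-integrable $\rset^d$-valued function $\varphi$ of $G$, put $\J\varphi=\int_0^\infty DO_u\varphi\,du$. For scalar $g\in\mathbb D^{1,2}$ we have \cite[Section~2.9]{np}
\begin{equation}
\label{eq:cov}
\Cov(\varphi,g)=\PE[(\J\varphi)Dg].
\end{equation}
We also have $DO_u=e^{-u}O_uD$. Mehler's formula and Bessel's inequality give $\frob{DO_u\varphi}^2\le(e^{2u}-1)^{-1}O_u(|\varphi|^2)$. Integrating these two relations over $u$ yields
\begin{equation}
\label{eq:J}
\norm{\J Z}_{16}\le\kappa,\qquad \norm{\J\varphi}_8\le2\norm{\varphi}_8 .
\end{equation}
The Gaussian Poincar\'e inequality in $L^{16}$ gives $\norm{v^\top Z}_{16}\lesssim|v|$ for $v\in\rset^d$. We often use the following consequence of Minkowski's inequality, valid for $p\ge2$:
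\begin{equation}
\label{eq:rows}
\norm{v^\top\xi}_p\le m|v|\ \text{ for all }v\quad\Longrightarrow\quad\norm{B\xi}_p\le m\frob B\ \text{ for all matrices }B.
\end{equation}
For symmetric $B$, the Poincar\'e inequality then gives $\Var(Z^\top BZ)\le4\PE[\norm{DZ}^2|BZ|^2]\lesssim\frob B^2$. By duality, every scalar random variable $g$ satisfies
\begin{equation}
\label{eq:dual}
|\PE[gZ]|\le\norm g_2,\qquad\frob{\PE[g(ZZ^\top-\Id)]}\lesssim\norm g_2 .
\end{equation}

\subsection{Gaussian approximation for the whole last iterate}
Set
\[
H=\alpha\Phi,\qquad A=\Id-H,\qquad t=\Tr H\le2,\qquad\lambda=\norm H .
\]
We work in an orthonormal basis $(e_i)$ in which $H=\operatorname{diag}(\eta_1,\dots,\eta_d)$. One step of the Markov chain $W_k=(\theta_k-\thetas)/\sqrt\alpha$ has the form
\begin{equation}
\label{eq:step}
W'=W+rx,\qquad x=H^{1/2}Z,\qquad r=\varepsilon-y,\qquad y=x^\top W,
\end{equation}
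where $W$, $G$ and $\nu$ are independent. Let $P$ be its transition operator. Put $\omega=H^{1/2}W$ and $q=|\omega|^2$, so that $\PE[rZ|W]=-\omega$ and $\PE[W'|W]=AW$. For $B\succeq0$, define
\[
T(B)=\PE[(\Id-xx^\top)B(\Id-xx^\top)],\qquad\mm(B)=\sum_{j\ge0}\Tr\bigl(HT^j(B)\bigr).
\]
We need three preliminary results. The first one concerns moments.

\begin{proposition}
\label{prop:moments}
Assume A\ref{a:iid}--A\ref{a:step}. Then $\mm(H)\le2t/\delta$, and the chain has a unique stationary law $\pi_\alpha$. If $W\sim\pi_\alpha$, then $\PE[W]=0$, $\PE[q]=\risk$, and, for all $v\in\rset^d$ and $B\succeq0$,
\[
\norm{v^\top W}_8\lesssim|v|,\qquad\norm{W^\top BW-\PE[W^\top BW]}_4^2\lesssim\norm B\,\mm(B).
\]
\end{proposition}

From now on $W\sim\pi_\alpha$ in \eqref{eq:step}, and $\tilde q=q-\risk$. By Proposition~\ref{prop:moments}, $\norm\omega_8\lesssim\sqrt t$ and $\norm{\tilde q}_4\lesssim\sqrt\lambda$. The second result gives a rough bound on the score of $\pi_\alpha$ and controls the burn-in.

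\begin{proposition}
\label{prop:score}
Assume A\ref{a:iid}--A\ref{a:step}. Then $\risk\asymp t$, and $\pi_\alpha$ has a weakly differentiable density. Its score $S=-\nabla\log\pi_\alpha(W)$ satisfies
\[
\PE[\nabla f(W)]=\PE[Sf(W)]\quad(f\in C_b^1),\qquad\norm{v^\top S}_8\lesssim|v|\quad(v\in\rset^d).
\]
For the chain started at a point $w_0$, we have $\tv(W_n,\pi_\alpha)\lesssim(\sqrt d+|w_0|)\,e^{-\delta\alpha an/4}$.
\end{proposition}

The third result lets us average $\tilde q$ over about $1/\eta$ steps.

\begin{proposition}
\label{prop:corrector}
Assume A\ref{a:iid}--A\ref{a:step}, and let $\eta\in(0,1)$. There is a polynomial $\chi(w)=w^\top Bw+\ell^\top w+\mathrm{const}$, with $B$ symmetric, such that $\chi(W)-(1-\eta)P\chi(W)=\tilde q$ and
\[
\norm B+\norm{\chi(W')-\chi(W)}_4\lesssim1,\qquad|\ell|+\norm{\chi(W)}_4\lesssim\eta^{-1/2}.
\]
\end{proposition}

These propositions are proved in Appendix~\ref{app:aux}. Let $\gamma_\alpha=\N(0,\Psi_\alpha)$. The relative Fisher information of $\pi_\alpha$ with respect to $\gamma_\alpha$ is
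\[
I(\pi_\alpha|\gamma_\alpha)=\PE|\Psi_\alpha^{-1/2}\psi|^2,\qquad\psi=\Psi_\alpha S-W .
\]

\begin{theorem}
\label{th:main}
Assume A\ref{a:iid}--A\ref{a:step}. Then
\begin{equation}
\label{eq:fisher}
2\KL(\pi_\alpha|\gamma_\alpha)\le I(\pi_\alpha|\gamma_\alpha)\le C\alpha\Tr\Phi .
\end{equation}
Moreover, for all $n\ge1$ and $\theta_0\in\rset^d$,
\begin{equation}
\label{eq:finite}
\tv\Bigl(\frac{\theta_n-\thetas}{\sqrt\alpha},\N(0,\Psi_\alpha)\Bigr)\le C\sqrt{\alpha\Tr\Phi}+C\Bigl(\sqrt d+\frac{|\theta_0-\thetas|}{\sqrt\alpha}\Bigr)e^{-\delta\alpha an/4}.
\end{equation}
The constants $C$ and $1/c_0$ can be taken polynomial in $\kappa$ and $1/\delta$.
\end{theorem}

\begin{proof}
For $f\in C_b^1$, write $\norm f_2=\norm{f(W)}_2$ and
\[
L(f)=\PE[\Psi_\alpha\nabla f(W)-Wf(W)]=\PE[\psi f(W)],\qquad\Delta f=f(W')-Pf(W).
\]
Note that $Pf\in C^1_b$ and $\PE[\Delta f|W]=0$. We bound $\psi$ by duality, comparing $L(f)$ with $AL(Pf)$.

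\medskip\noindent\emph{Step 1: the covariance matrix.}
Let $M_0=\PE[\varepsilon^2ZZ^\top]$. Then $\kappa^{-2}\Id\preceq M_0\preceq C\Id$, and \eqref{eq:lyap} gives $\Sigma=\int_0^\infty e^{-uH}H^{1/2}M_0H^{1/2}e^{-uH}du$. Hence
\begin{equation}
\label{eq:sigma}
c\Id\preceq\Sigma\preceq\Psi_\alpha\preceq C\Id .
\end{equation}
Put $M=M_0+\risk\Id$ and $R=H^{-1/2}\Psi_\alpha H^{1/2}$. Since $H\Psi_\alpha+\Psi_\alpha H=H^{1/2}MH^{1/2}$, we have $R_{ij}=\eta_jM_{ij}/(\eta_i+\eta_j)$. By \eqref{eq:dual}, $M$ is the sum of $(\PE[\varepsilon^2]+\risk)\Id$ and a matrix of bounded Frobenius norm. Therefore
\begin{equation}
\label{eq:R}
R+R^\top=M,\qquad\norm R\lesssim1 .
\end{equation}

\medskip\noindent\emph{Step 2: differentiation at a fixed residual.}
On functions of $(W,G,\nu)$, consider the derivatives
\[
\dt_j=\frac{\partial}{\partial W_j}+x_j\frac{\partial}{\partial\nu},\qquad j=1,\dots,d.
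\]
In this proof, subscripts on $W$, $x$ and $Z$ denote coordinates. We have $\dt_jr=0$ and $\dt_jW'=e_j$, so that $\dt_j\Delta f=\partial_jf(W')-\partial_jPf(W)$. Integration by parts in $W$ and $\nu$ gives
\begin{equation}
\label{eq:ibp}
\PE\bigl[\varphi\,\{\partial_jf(W')-\partial_jPf(W)\}\bigr]=\PE\bigl[\{\varphi(S_j+\zeta x_j)-\dt_j\varphi\}\Delta f\bigr].
\end{equation}
This holds whenever $\varphi$ is $C^1$ in $(W,\nu)$ and $\varphi,\dt_j\varphi\in L^2$, as one sees by inserting a cutoff in $(W,\nu)$.

For $\varphi=1$ we get $\PE[\nabla f(W')]=\PE[\nabla Pf(W)]+\PE[\zeta x\Delta f]$. We also have $\PE[W'f(W')]=\PE[rx\Delta f]+A\,\PE[WPf(W)]$. Since $W'\sim\pi_\alpha$, it follows that
\begin{equation}
\label{eq:onestep}
L(f)-AL(Pf)=H^{1/2}\Bigl\{R^\top H^{1/2}\PE[\nabla Pf(W)]+R\,\PE[\zeta Z\Delta f]-\PE[rZ\Delta f]\Bigr\}.
\end{equation}

For two $\rset^d$-valued linear functionals of $f$, we write $L_1(f)\approx L_2(f)$ if their difference equals $\PE[U\Delta f]$ for some $U=U(W,G,\nu)$ that does not depend on $f$ and satisfies $\norm U_2\lesssim\sqrt t$. Put $\bar\omega=1+|\omega|$. Call a $d\times d$ matrix $K=K(W,G,\nu)$ \emph{tame} if it is $C^1$ in $(W,\nu)$ and
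\[
\norm{Kv}_{4|W}+\eta_j^{-1/2}\norm{(\dt_jK)v}_{2|W}\lesssim\bar\omega^3|v|\qquad\text{for all $v$ and $j$}.
\]
We claim that every tame $K$ satisfies
\begin{equation}
\label{eq:commute}
\PE[KH^{1/2}\nabla f(W')]\approx\PE\bigl[\PE[K|W]\,H^{1/2}\nabla Pf(W)\bigr].
\end{equation}
Indeed, apply \eqref{eq:ibp} with $\varphi=\sqrt{\eta_j}Ke_j$ and sum over $j$. The difference of the two sides of \eqref{eq:commute} is $\PE[U\Delta f]$, where
\[
U=KH^{1/2}S+\sum_j\eta_j\zeta Z_jKe_j-\sum_j\sqrt{\eta_j}\,(\dt_jK)e_j .
\]
As $S$ is a function of $W$, we have $\norm U_{2|W}\lesssim\bar\omega^3(|H^{1/2}S|+t)$. Propositions~\ref{prop:moments} and~\ref{prop:score} and \eqref{eq:rows} give $\norm{\bar\omega}_8\lesssim1$ and $\norm{H^{1/2}S}_8\lesssim\sqrt t$. H\"older's inequality proves the claim.

\medskip\noindent\emph{Step 3: two Stein kernels.}
Define the operators
\[
J=\J Z,\qquad J_1=\J(J\,Dr),\qquad\Lambda v=D(r\,v^\top Z)=r(DZ)^*v+(v^\top Z)Dr,
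\]
where $Dr=Db-(DZ)^*\omega$ and $W$ is held fixed inside $\J$. Set
\[
K_0=\zeta J\Lambda,\qquad K_1=(rJ+J_1)\Lambda .
\]
Fix $(W,\nu)$, let $\PE_G$ denote integration over $G$, and let $g\in\mathbb D^{1,8}$. By \eqref{eq:cov}, $\PE_G[Zg]=\PE_G[JDg]$. In particular $\PE_G[JDr]=\PE_G[Zr]=-\omega$. Two further applications of \eqref{eq:cov} give
\[
\PE_G[rZg]=\PE_G[rJDg]+\PE_G[g\,JDr]=\PE_G[(rJ+J_1)Dg]-\omega\,\PE_G[g].
\]
Let $g$ depend on $(W,\nu)$ as well, and integrate over $\nu$. We obtain
\[
\PE[\zeta Zg|W]=\PE[\zeta JDg|W],\qquad\Cov(rZ,g|W)=\PE[(rJ+J_1)Dg|W].
\]
For $g=\Delta f$ we have $Dg=\Lambda H^{1/2}\nabla f(W')$, and hence
\begin{equation}
\label{eq:kernels}
\PE[\zeta Z\Delta f|W]=\PE[K_0H^{1/2}\nabla f(W')|W],\qquad\PE[rZ\Delta f|W]=\PE[K_1H^{1/2}\nabla f(W')|W].
\end{equation}
For $g=r\,v^\top Z$ we have $Dg=\Lambda v$. Using $\PE[\zeta r|W,G]=1$ and $\PE[y^2-2\varepsilon y|W]=q$, we find
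\begin{equation}
\label{eq:means}
\PE[K_0|W]=\Id,\qquad\PE[K_1|W]=\Cov(rZ|W)=M+\tilde q\,\Id+N,
\end{equation}
where
\[
N=N(W)=\PE[(y^2-2\varepsilon y)(ZZ^\top-\Id)|W]-\omega\omega^\top .
\]
Since $\partial(y^2-2\varepsilon y)/\partial W_j=-2rx_j$, the bound \eqref{eq:dual} gives
\begin{equation}
\label{eq:N}
\frob N\lesssim|\omega|\,\bar\omega,\qquad\frob{\partial_jN}\lesssim\sqrt{\eta_j}\,\bar\omega .
\end{equation}

We next check that $K_0$, $K_1$ and $NK_0$ are tame. We have $\norm r_{16|W}+\norm{Dr}_{16|W}\lesssim\bar\omega$. For unit $v$, \eqref{eq:J} therefore implies
\[
\norm{\zeta J}_8\lesssim1,\qquad\norm{rJ+J_1}_{8|W}+\norm{\Lambda v}_{8|W}\lesssim\bar\omega .
\]
The operator $J_1$ is affine in $W$ and does not depend on $\nu$. Further, $\dt_jr=0$, $\dt_jJ=0$, $\dt_j\zeta=\zeta'x_j$ and $\dt_j(Dr)=-\sqrt{\eta_j}(DZ)^*e_j$. Using \eqref{eq:J} again,
\[
\norm{\dt_j(\zeta J)}_{4|W}+\norm{\dt_j(rJ+J_1)}_{8|W}+\norm{(\dt_j\Lambda)v}_{8|W}\lesssim\sqrt{\eta_j}.
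\]
Tameness now follows from the product rule, H\"older's inequality and \eqref{eq:N}.

\medskip\noindent\emph{Step 4: cancellation.}
By \eqref{eq:commute}, \eqref{eq:kernels} and \eqref{eq:means},
\[
\PE[\zeta Z\Delta f]\approx H^{1/2}\PE[\nabla Pf(W)],\qquad\PE[rZ\Delta f]\approx\PE[(M+\tilde q\,\Id+N)H^{1/2}\nabla Pf(W)].
\]
To remove the term with $N$, we use the same relations in the opposite direction:
\[
\PE[NH^{1/2}\nabla Pf(W)]\approx\PE[NK_0H^{1/2}\nabla f(W')]=\PE[\zeta NZ\,\Delta f]\approx0 .
\]
The last relation holds because $\norm{\zeta NZ}_2^2=\PE[\zeta^2]\,\PE\frob N^2\lesssim t$. We substitute these relations into \eqref{eq:onestep}. By \eqref{eq:R}, the terms with deterministic coefficients cancel. Thus there is a single $U$, with $\norm U_2\lesssim\sqrt t$, such that
\begin{equation}
\label{eq:key}
L(f)-AL(Pf)=H^{1/2}\PE[U\Delta f]-H\,\PE[\tilde q\,\nabla Pf(W)]\qquad\text{for all }f\in C^1_b .
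\end{equation}

\medskip\noindent\emph{Step 5: summation over time.}
Fix a coordinate $i$, and put $\eta=\eta_i$ and $f_k=P^kf$. The sequence $L(f_k)$ is bounded by $\norm\psi_2\norm f_2<\infty$. Iterating \eqref{eq:key} therefore gives
\begin{equation}
\label{eq:series}
\PE[\psi_if(W)]=\sqrt\eta\sum_{k\ge0}(1-\eta)^k\PE[U_i\Delta f_k]-\eta\sum_{k\ge0}(1-\eta)^k\PE[\tilde q\,\partial_if_{k+1}(W)].
\end{equation}
By stationarity, $\norm{\Delta f_k}_2^2=\norm{f_k}_2^2-\norm{f_{k+1}}_2^2$. These numbers sum to at most $\norm f_2^2$. By the Cauchy--Schwarz inequality, every $\Xi\in L^2$ satisfies
\begin{equation}
\label{eq:orth}
\sum_{k\ge0}(1-\eta)^k\bigl|\PE[\Xi\,\Delta f_k]\bigr|\le\eta^{-1/2}\norm\Xi_2\norm f_2 .
\end{equation}
So the first term in \eqref{eq:series} is at most $\norm{U_i}_2\norm f_2$ in absolute value.

For the second term, take $\chi$ from Proposition~\ref{prop:corrector} and put $u_k=\PE[\chi(W)\partial_if_k(W)]$. Then
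\[
|u_k|=\bigl|\PE[\{\chi(W)S_i-\partial_i\chi(W)\}f_k(W)]\bigr|\lesssim\eta^{-1/2}\norm f_2 .
\]
Apply \eqref{eq:ibp} to $f_k$ with $\varphi=\chi(W')$. Since functions of $W$ are orthogonal to $\Delta f_k$, we get
\[
u_k-\PE[P\chi(W)\,\partial_if_{k+1}(W)]=\PE[\Xi\,\Delta f_k],\qquad\Xi=\{\chi(W')-\chi(W)\}S_i+\chi(W')\zeta x_i-2(BW')_i .
\]
Here $\norm\Xi_2\lesssim1$, because $\norm{\zeta x_i}_4\lesssim\sqrt\eta$. The equation for $\chi$ now yields
\[
\PE[\tilde q\,\partial_if_{k+1}(W)]=u_{k+1}-(1-\eta)u_k+(1-\eta)\PE[\Xi\,\Delta f_k].
\]
Moreover,
\[
\sum_{k\ge0}(1-\eta)^k\{u_{k+1}-(1-\eta)u_k\}=-(1-\eta)u_0+\eta(2-\eta)\sum_{k\ge1}(1-\eta)^{k-1}u_k,
\]
which is at most $3\sup_k|u_k|$ in absolute value. Together with \eqref{eq:orth}, this bounds the second term in \eqref{eq:series} by $C\sqrt\eta\,\norm f_2$.

Since $C_b^1$ is dense in $L^2(\pi_\alpha)$, we conclude that $\norm{\psi_i}_2\le\norm{U_i}_2+C\sqrt{\eta_i}$. Summing the squares gives
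\begin{equation}
\label{eq:psibound}
\PE|\psi|^2\lesssim t .
\end{equation}
Now \eqref{eq:fisher} follows from \eqref{eq:sigma} and the Gaussian logarithmic Sobolev inequality. Pinsker's inequality and Proposition~\ref{prop:score} give \eqref{eq:finite}. All constants here and in the appendices are built from sums, products and fixed powers of $\kappa$ and $1/\delta$, which proves the last assertion.
\end{proof}

\paragraph{Discussion.} Suppose that the horizon $n\ge2$ is known. Take $\delta=1$ and $\alpha=8\log n/(an)$. Whenever A\ref{a:step} holds, \eqref{eq:finite} gives
\[
\tv\Bigl(\frac{\theta_n-\thetas}{\sqrt\alpha},\N(0,\Psi_\alpha)\Bigr)\lesssim\sqrt{\frac{\Tr\Phi}{a}\cdot\frac{\log n}{n}}+\frac{\sqrt a\,|\theta_0-\thetas|}{n^{3/2}} .
\]
For a well-conditioned design the leading term is $\sqrt{d\log n/n}$. The bound of \cite{source}, in the weaker convex distance, is of order $\sqrt{d^5\log n/n}$. Since the constants are polynomial in $\kappa$, our bounds hold for every compactly supported log-concave design up to a power of $\log d$.

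If $b=0$, then $\Psi_\alpha=\frac12\PE[r^2]\,\Id$. The approximating law then involves one scalar, the mean squared prediction error of the algorithm, and no matrix has to be estimated.

The bound \eqref{eq:fisher} remains informative when $\alpha\Tr\Phi$ is of order one. By the entropy inequality, every Borel set $E$ satisfies $\pi_\alpha(E)\le C/\log(1/\gamma_\alpha(E))$. Thus events that are rare under $\gamma_\alpha$ are rare for SGD, uniformly in the dimension.

\section{Lower bounds}
\label{sec:lower}
We now show that the covariance correction is necessary and that the rate cannot be improved.

\begin{theorem}
\label{th:lower}
Assume A\ref{a:iid}--A\ref{a:step}, and recall that $t=\alpha\Tr\Phi$.

(i) We have
\[
c\min\{1,t\sqrt d\}-C\sqrt t\le\conv(\pi_\alpha,\N(0,\Sigma))\le\tv(\pi_\alpha,\N(0,\Sigma))\le C(\sqrt t+t\sqrt d).
\]

(ii) Suppose also that $b=0$, that the coordinates $Z_i$ in an eigenbasis of $\Phi$ are independent, and that $|\PE[\nu^3]\PE[Z_i^3]|\ge\mu>0$ for all $i$. There are $c_1,c_2>0$, depending only on $\kappa,\delta,\mu$, such that $\alpha\norm\Phi\le c_1$ implies
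\begin{equation}
\label{eq:lower}
\inf_{B\succeq0}\conv(\pi_\alpha,\N(0,B))\ge c_2\sqrt t .
\end{equation}
In this case, for both $\mathsf d=\conv$ and $\mathsf d=\tv$, and with constants depending only on $\kappa,\delta,\mu$,
\[
\mathsf d(\pi_\alpha,\N(0,\Psi_\alpha))\asymp\sqrt t,\qquad\mathsf d(\pi_\alpha,\N(0,\Sigma))\asymp\min\{1,\sqrt t+t\sqrt d\}.
\]
\end{theorem}

The conditions of (ii) can be met for every $\Phi$ with absolute $\kappa$ and $\mu$. For example, let $Z_i$ be the standardized version of $|G_i|$, and let $\nu$ be the sum of a standard Gaussian variable and an independent centered asymmetric two-point variable. By Proposition~\ref{prop:score}, all these bounds carry over to $\theta_n$ up to the last term of \eqref{eq:finite}.

\begin{proof}
(i) By \cite[Theorem~1.1]{dmr}, the distance $\tv(\N(0,\Sigma),\gamma_\alpha)$ is within absolute factors of $\min\{1,\frob{\Sigma^{-1/2}\Psi_\alpha\Sigma^{-1/2}-\Id}\}$. This Frobenius norm equals $\frac12\risk\frob{\Sigma^{-1}}\asymp t\sqrt d$. Since $\Sigma\prec\Psi_\alpha$, the set where the first density exceeds the second is an ellipsoid. So $\conv$ and $\tv$ coincide for these two laws. Theorem~\ref{th:main} and the triangle inequality finish the proof of (i).

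(ii) It suffices to prove \eqref{eq:lower}, since the other claims then follow from (i) and Theorem~\ref{th:main}. Constants may now depend on $\mu$. After changing the signs of basis vectors, we may assume that $\PE[\nu^3]\PE[Z_i^3]\ge\mu$. Put $\beta_i=\sqrt{\eta_i/t}$. Then $\sum_i\beta_i^2=1$, and $\sum_i\beta_i\norm{\psi_i}_2\lesssim\sqrt t$ by \eqref{eq:psibound}. Recall that $\Psi_\alpha$ is now a multiple of the identity.

\medskip\noindent\emph{Third moments.} Stationarity gives $\PE[(W_i+rx_i)^3]=\PE[W_i^3]$. Expanding, and using $\PE[W]=0$ and $\PE[y^2Z_i^2|W]=q+\omega_i^2(\PE[Z_i^4]-1)$, we get
\[
\PE[W_i^3]=\PE[W_i\tilde q]+O(\eta_i)+\tfrac13\sqrt{\eta_i}\,\bigl(\PE[\nu^3]\PE[Z_i^3]-\PE[y^3Z_i^3]\bigr).
\]
Since $\PE[S_i\tilde q]=\PE[\partial_iq]=0$, we have $|\PE[W_i\tilde q]|=|\PE[\psi_i\tilde q]|\lesssim\sqrt\lambda\,\norm{\psi_i}_2$. Replacing $y$ by $y-\omega_iZ_i$ changes $\PE[y^3Z_i^3]$ by $O(\sqrt{\eta_i})$. After this replacement the expectation equals $\PE[Z_i^3]\sum_{l\ne i}\PE[\omega_l^3]\PE[Z_l^3]=O(\sqrt\lambda)$. Consequently, if $c_1$ is small enough,
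\begin{equation}
\label{eq:third}
\sum_i\beta_i\PE[W_i^3]\ge(\mu/3-C\sqrt\lambda)\sqrt t\ge\mu\sqrt t/4 .
\end{equation}

\medskip\noindent\emph{A convex test function.} For $\tau\ge1$, let $g(u)=\max\{u,0\}^3$ for $u\le\tau$, and continue $g$ along its tangent for $u>\tau$. Then $g$ is convex and $3\tau^2$-Lipschitz. The function $\tilde g(u)=u^3-g(u)+g(-u)$ is odd and satisfies $\tilde g(u)^2\le u^8/\tau^2$.

Let $p_i$ and $\phi$ be the $i$-th marginal densities of $\pi_\alpha$ and $\gamma_\alpha$. The score of $p_i$ is $\PE[S_i|W_i]$. The logarithmic Sobolev inequality thus gives $\int(\sqrt{p_i}-\sqrt\phi)^2\le\KL(p_i|\phi)\lesssim\norm{\psi_i}_2^2$. By the Cauchy--Schwarz inequality,
\[
|\PE[\tilde g(W_i)]|=\Bigl|\int\tilde g\,(p_i-\phi)\Bigr|\lesssim\norm{\psi_i}_2\Bigl(\int\tilde g^2(p_i+\phi)\Bigr)^{1/2}\lesssim\frac{\norm{\psi_i}_2}{\tau}.
\]
Fix a large constant $\tau$. The function $F(w)=\sum_i\beta_ig(w_i)$ is convex and $3\tau^2$-Lipschitz, and \eqref{eq:third} yields
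\begin{equation}
\label{eq:gap}
\PE[F(W)]-\PE[F(-W)]\ge\mu\sqrt t/8 .
\end{equation}

\medskip\noindent\emph{Passing to sublevel sets.} For probability measures $\pi,\gamma$ and a function $\varphi\ge0$, the weighted Pinsker inequality \cite[Theorem~2.1]{bv} states that
\[
\int\varphi\,d|\pi-\gamma|\le\Bigl(\frac32+\log\int e^{2\varphi}d\gamma\Bigr)\Bigl(\sqrt{\KL(\pi|\gamma)}+\frac12\KL(\pi|\gamma)\Bigr).
\]
Let $m=\int F\,d\gamma_\alpha$, and let $\varphi$ be a small constant multiple of $(F-m)^2$. By Gaussian concentration, $\int e^{2\varphi}d\gamma_\alpha\le2$. The law $\check\pi_\alpha$ of $-W$ has the same relative entropy with respect to $\gamma_\alpha$ as $\pi_\alpha$. Theorem~\ref{th:main} therefore gives $\int(F-m)^2d|\pi_\alpha-\check\pi_\alpha|\lesssim\sqrt t$. The function
\[
h(u)=\PP(F(W)\le m+u)-\PP(F(-W)\le m+u)
\]
satisfies $|h(u)|\le|\pi_\alpha-\check\pi_\alpha|(|F-m|\ge|u|)$. Hence $\int|u\,h(u)|\,du\lesssim\sqrt t$.

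Let $\rho=\conv(\pi_\alpha,\N(0,B))$. A sublevel set of $F$ and its reflection are convex and have the same measure under $\N(0,B)$. So $|h|\le2\rho$. By \eqref{eq:gap}, for every $s>0$,
\[
\mu\sqrt t/8\le\int|h(u)|\,du\le4s\rho+C\sqrt t/s .
\]
Taking $s=16C/\mu$ proves \eqref{eq:lower}.
\end{proof}

\section{Conclusion}
For concentrated designs and responses with a smooth noise component, the number $\alpha\Tr\Phi$ governs both the stability of least-squares SGD and the Gaussian approximation of its whole last iterate. The optimal error in total variation is of order $\sqrt{\alpha\Tr\Phi}$, whatever the dimension and the condition number. Using the Lyapunov covariance without the excess risk correction adds an error of order $\min\{1,\sqrt d\,\alpha\Tr\Phi\}$. The smallest eigenvalue of $\Phi$ enters only through the burn-in. It remains open to obtain comparable bounds before the burn-in ends, for dependent observations, and, in the convex distance, for discrete designs with independent coordinates.

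\appendix

\section{Technical decompositions and stability of the matrix products}
\label{app:stab}
In the appendices, subscripts on $W,G,x,\varepsilon,\nu,\zeta,r,q$ denote time. We extend the data to an i.i.d.\ sequence indexed by $\mathbb Z$. Put
\[
\Gamma_{m:n}=(\Id-x_nx_n^\top)\cdots(\Id-x_mx_m^\top),
\]
with $\Gamma_{m:n}=\Id$ for $m>n$, and let $z_{j,n}=\Gamma_{j+1:n}x_j$. Then
\begin{equation}
\label{eq:decomp}
W_n=\Gamma_{1:n}W_0+\sum_{j=1}^nz_{j,n}\varepsilon_j .
\end{equation}
Since $\Id-(\Id-xx^\top)^2=(2-|x|^2)xx^\top$, telescoping gives
\begin{equation}
\label{eq:energy}
\Id-\Gamma_{m:n}\Gamma_{m:n}^\top=\sum_{j=m}^n(2-|x_j|^2)z_{j,n}z_{j,n}^\top\preceq2\sum_{j=m}^nz_{j,n}z_{j,n}^\top .
\end{equation}

\begin{lemma}
\label{lem:stab}
Assume A\ref{a:iid}--A\ref{a:step}. For all $B\succeq0$, $v\in\rset^d$ and $j,n\ge0$,
\[
\norm{T^j(B)}\le\norm B,\qquad\sum_{j\ge0}T^j(H)\preceq\frac2\delta\Id,\qquad\PE|\Gamma_{1:n}v|^2\le e^{-\delta\alpha an/2}|v|^2 .
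\]
\end{lemma}

\begin{proof}
We have
\[
T(\Id)=\Id-(2-t)H+H^{1/2}\,\PE[(|x|^2-t)(ZZ^\top-\Id)]\,H^{1/2}.
\]
By \eqref{eq:dual}, the last expectation has norm at most $C\Var(Z^\top HZ)^{1/2}\lesssim\frob H\le\sqrt{2\lambda}$. For small $c_0$ this gives $T(\Id)\preceq\Id-\frac\delta2H$. The map $T$ is linear and preserves the semidefinite order, so the first claim follows. For the second, apply $T^j$ to $\frac\delta2H\preceq\Id-T(\Id)$ and sum over $j$. For the third, use $\PE|\Gamma_{1:n}v|^2=v^\top T^n(\Id)v$ and $H\succeq\alpha a\Id$.
\end{proof}

We also record the action of $P$ on quadratic polynomials. If $F(w)=w^\top Bw+\ell^\top w$ with $B\succeq0$, then
\begin{equation}
\label{eq:Pquad}
PF(w)=w^\top T(B)w+\bigl(A\ell+H^{1/2}\xi(B)\bigr)^\top w+\PE[\varepsilon^2x^\top Bx],\qquad\xi(B)=-2\PE[\varepsilon(x^\top Bx)Z].
\end{equation}
By \eqref{eq:rows} and \eqref{eq:dual},
\begin{equation}
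\label{eq:xi}
\norm{x^\top Bx}_8+|\xi(B)|+\PE[\varepsilon^2x^\top Bx]\lesssim\Tr(HB).
\end{equation}

\section{Proofs of the auxiliary results}
\label{app:aux}
We use Burkholder's inequality in the form $\norm{\sum_kD_k}_p^2\le C_p\sum_k\norm{D_k}_p^2$, valid for martingale differences $D_k$ and $p\ge2$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:moments}.}
The bound on $\mm(H)$ follows from Lemma~\ref{lem:stab}. By the same lemma, the series
\begin{equation}
\label{eq:stationary}
W=\sum_{j\le0}z_{j,0}\varepsilon_j
\end{equation}
converges absolutely, almost surely and in $L^2$. Its law is centered and stationary. It is the only stationary law, since $\Gamma_{1:n}\to0$ almost surely.

Start the chain at $W_0=0$, fix a horizon $n_0$, and let $Q=\max_{k\le n_0}\norm{1+q_k}_4$, where $q_k=W_k^\top HW_k$. The number $Q$ is finite, by independence and because $x$ and $\varepsilon$ have sixteen moments. Let $n\le n_0$. The sum
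\[
v^\top W_n=\sum_{k=1}^nv^\top A^{n-k}(r_kx_k+HW_{k-1})
\]
consists of martingale differences. Therefore
\begin{equation}
\label{eq:lin}
\norm{v^\top W_n}_8^2\lesssim Q\sum_{j\ge0}|H^{1/2}A^jv|^2\le Q|v|^2 .
\end{equation}

Now let $F(w)=w^\top Bw$ and $B_j=T^j(B)$. By \eqref{eq:Pquad}, $P^jF(w)=w^\top B_jw+\ell_j^\top w+\mathrm{const}$, where
\[
H^{1/2}\ell_j=\sum_{i<j}HA^{j-1-i}\xi(B_i).
\]
Each diagonal entry of $HA^k$ is nonnegative and sums to one over $k\ge0$. Young's convolution inequality in each coordinate and \eqref{eq:xi} give $\sum_j|H^{1/2}\ell_j|^2\lesssim\sum_j\{\Tr(HB_j)\}^2$.

The variable $F(W_n)-\PE[F(W_n)]$ is the sum of the increments of the martingale $P^{n-k}F(W_k)$. With $j=n-k$, the $k$-th increment is the conditionally centered version of
\[
2r_kx_k^\top B_jW_{k-1}+r_k^2x_k^\top B_jx_k+r_kx_k^\top\ell_j .
\]
We condition on $W_{k-1}$ and then use \eqref{eq:lin} and \eqref{eq:rows}. This shows that the $L^4$ norm of the increment is at most
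\begin{equation}
\label{eq:incr}
CQ\bigl\{\frob{H^{1/2}B_j}+\Tr(HB_j)+|H^{1/2}\ell_j|\bigr\}.
\end{equation}
By Lemma~\ref{lem:stab}, both $\frob{H^{1/2}B_j}^2$ and $\{\Tr(HB_j)\}^2$ are at most $2\norm B\Tr(HB_j)$. Hence
\begin{equation}
\label{eq:quad}
\norm{F(W_n)-\PE[F(W_n)]}_4\lesssim Q\sqrt{\norm B\,\mm(B)} .
\end{equation}
In addition, $\PE[F(W_n)]=\sum_{j<n}\PE[\varepsilon^2x^\top B_jx]\lesssim\mm(B)$. Taking $B=H$ gives $Q\le C+C\sqrt\lambda\,Q$. If $c_0$ is small, then $Q\lesssim1$ uniformly in $n_0$.

The vector $W_n$ has the law of a partial sum of \eqref{eq:stationary}. Convergence in $L^2$ gives $\PE[q]=\risk$. Together with Fatou's lemma, it also transfers \eqref{eq:lin} and \eqref{eq:quad} to $W$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:score}.}
Let $\mathcal G$ be the $\sigma$-field generated by all $G_j$. Put $z_j=z_{j,0}$ and $V=\sum_{j\le0}z_jz_j^\top$. By Lemma~\ref{lem:stab} and \eqref{eq:energy}, $V$ is finite and $V\succeq\Id/2$ almost surely. Given $\mathcal G$, the vector \eqref{eq:stationary} equals a constant plus $\sum_{j\le0}z_j\nu_j$. Thus $\risk\ge\Var(\nu)\,\PE[\Tr(HV)]\ge t/(2\kappa^2)$. The bound $\risk\lesssim t$ follows from Proposition~\ref{prop:moments}.

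Integration by parts in $\nu_j$ gives $\PE[\zeta_jf(W)|\mathcal G]=z_j^\top\PE[\nabla f(W)|\mathcal G]$ for $f\in C^1_b$. Multiply by $V^{-1}z_j$ and sum over $j$. We obtain $\PE[\nabla f(W)]=\PE[Sf(W)]$ with
\[
S=\PE\Bigl[V^{-1}\sum_{j\le0}z_j\zeta_j\Bigm|W\Bigr].
\]
Since $\sum_j(v^\top V^{-1}z_j)^2=v^\top V^{-1}v\le2|v|^2$, Burkholder's inequality given $\mathcal G$ and Jensen's inequality yield $\norm{v^\top S}_8\lesssim|v|$. The distributional gradient of $\pi_\alpha$ is the finite measure $-S\pi_\alpha$. So $\pi_\alpha$ has a density of bounded variation, and the gradient of this density is the integrable function $-S\pi_\alpha$.

For the last claim, drive a stationary chain $\widetilde W_k$ with the same data. Condition on $\widetilde W_0$ and $G_1,\dots,G_n$. By \eqref{eq:decomp}, the difference $w=W_n-\widetilde W_n=\Gamma_{1:n}(w_0-\widetilde W_0)$ is then fixed. On the event $\{\norm{\Gamma_{1:n}}\le1/2\}$, \eqref{eq:energy} gives $V_n=\sum_{j=1}^nz_{j,n}z_{j,n}^\top\succeq\frac38\Id$. Shifting each $\nu_j$ by $s_j=z_{j,n}^\top V_n^{-1}w$ turns $\widetilde W_n$ into $W_n$. This shift changes the law of $(\nu_1,\dots,\nu_n)$ in total variation by at most
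\[
\frac12\,\PE_\nu\Bigl|\sum_js_j\zeta_j\Bigr|\le\frac\kappa2(w^\top V_n^{-1}w)^{1/2}\le\kappa|w|,
\]
where $\PE_\nu$ integrates over $\nu_1,\dots,\nu_n$. With Markov's inequality for the complementary event, we get
\[
\tv(W_n,\pi_\alpha)\le2\,\PE\frob{\Gamma_{1:n}}+\kappa\,\PE|\Gamma_{1:n}(w_0-\widetilde W_0)| .
\]
It remains to apply Lemma~\ref{lem:stab} and the bound $\PE|\widetilde W_0|\lesssim\sqrt d$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:corrector}.}
Define
\[
B=\sum_{j\ge0}(1-\eta)^jT^j(H),\qquad\ell=(1-\eta)\{\Id-(1-\eta)A\}^{-1}H^{1/2}\xi(B),
\]
and choose the constant term so that $\PE[\chi(W)]=0$. By \eqref{eq:Pquad}, the function $\chi-(1-\eta)P\chi$ equals $w^\top Hw$ plus a constant. It has mean zero under $\pi_\alpha$, so its value at $W$ is $\tilde q$.

Lemma~\ref{lem:stab} gives $\norm B\le2/\delta$, and then $|\xi(B)|\lesssim1$ by \eqref{eq:xi}. Since $\mm(T^j(H))\le\mm(H)$, we also have $\mm(B)\le\mm(H)/\eta$. The $l$-th diagonal entry of $\Id-(1-\eta)A$ is $\eta+\eta_l-\eta\eta_l\ge\max\{\eta,\eta_l\}$. Therefore $|\ell|\lesssim\eta^{-1/2}$ and $|H^{1/2}\ell|\lesssim1$. Proposition~\ref{prop:moments} now gives $\norm{\chi(W)}_4\lesssim\eta^{-1/2}$. Finally,
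\[
\chi(W')-\chi(W)=2r\,x^\top BW+r^2x^\top Bx+r\,x^\top\ell .
\]
As in \eqref{eq:incr}, its $L^4$ norm is at most $C\{\frob{H^{1/2}B}+\Tr(HB)+|H^{1/2}\ell|\}\lesssim1$. \qed

\end{document}
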